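# Universality of Sperner-type planar problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the CSPs obtained from the 2D Sperner lemma by adding finitely many colors and changing the list of color sets allowed on a small triangle. We call such a rule valid if its CSP is unsatisfiable for every side length $n$. All valid rules have tree-like resolution complexity $2^{\Theta(n)}$.

We prove that for every propositional proof system $P$ there is a valid rule such that every 3-CNF with a $P$-refutation of size $S$ reduces to its CSP of side $S^{O(1)}$. Each color in the reduction depends on a constant number of variables. The converse holds if $P$ simulates extended Frege with the reflection principle for $P$, for example if $P$ is extended Frege. It follows that one proof system has polynomial-size refutations for all valid rules if and only if an optimal proof system exists.

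We also show that every problem in TFNP reduces to the search problem of a valid rule, which depends on the problem. The same results hold for a generalization of the arrows problem.

## 1 Introduction

Fixed point theorems in the plane give some of the simplest unsatisfiable constraint satisfaction problems (CSPs). Itsykson, Malova, Oparin and Sokolov [IMOS14] studied two of them: Sperner's lemma, and a problem about slowly turning arrows in a square. They proved that both have tree-like resolution complexity $2^{\Theta(n)}$ and that the arrows problem is PPAD-complete. Sperner's lemma is also PPAD-complete [CD09], and it is hard for bounded-depth Frege [Dan06]. We ask how far such hardness results can go for problems of this form.

We keep the triangle and the three-color boundary condition of Sperner's lemma. Inside the triangle we allow finitely many further colors, and a *rule* lists the sets of colors that may appear on a small triangle. The list is closed under subsets. Unlike Wang tiles, a rule sees no directions, and its colorings may be stretched and folded freely. So it cannot force a coloring to look like the table of a computation. A rule is *valid* if its Sperner lemma is true, that is, if no triangle can be colored according to it.

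Tree-like resolution does not distinguish valid rules: all of them have complexity $2^{\Theta(n)}$. We prove that in other proof systems they can be as hard as any explicit formulas. For every system $P$ there is one valid rule to which all 3-CNFs with short $P$-refutations reduce locally (Theorem 4.1). If $P$ simulates extended Frege with the reflection principle for $P$, the least side length in such a reduction determines the size of $P$-refutations up to a polynomial. Consequently, every proof system has a superpolynomial lower bound on some valid rule if and only if there is no optimal proof system in the sense of Krajíček and Pudlák [KP89]. Earlier formulas that capture strong systems include reflection principles [Coo75, KP89] and Avigad's combinatorial tautologies for extended Frege [Avi98].

The proof encodes a Turing machine in a finitely presented group, as in the Novikov–Boone theorem [Boo59]. Sapir, Birget and Rips [SBR02] showed that this can be done with diagrams of polynomial area. We need two more properties. Each cell of the diagram must depend on a constant number of cells of the computation, even when the computation contains errors. Also, extended Frege must be able to recover a computation from a diagram. We give a short direct construction with both properties. It borrows the final commutator from Boone's group, folded graphs from Stallings [Sta83], and a three-state lamplighter automaton of the kind studied in [BDR16].

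The same question arises for total search problems. Known variants of the lemmas of Sperner and Tucker are complete for PPAD or PPA [Gri01, ABB20, Ish26]. Larger subclasses of TFNP have been defined through consistency statements and games [BB17, Tha24], and Pudlák [Pud15] reduced every TFNP problem to a Herbrand consistency problem. We show that planar Sperner lemmas already suffice: every TFNP problem reduces to the search problem of some valid rule (Theorem 5.1).

Our rules depend on the proof system or the search problem, and they use many colors. We prove no new bound for the classical three-color rule and no unconditional lower bound for strong proof systems.

## 2 Preliminaries

A CSP consists of variables over a finite alphabet and constraints on them. A *$c$-local reduction* of a CSP $\phi$ to a CSP $\psi$ assigns

- to every variable of $\psi$, a function of at most $c$ variables of $\phi$;
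- to every constraint of $\psi$, a list of at most $c$ constraints of $\phi$ that imply it after this substitution.

Thus a falsified constraint of $\psi$ points to a falsified constraint of $\phi$. We say *local* when $c$ is an absolute constant. Local reductions compose.

Let $\Delta_n$ be the triangulation with integer vertices $(i,j)$, $0\le j\le i\le n$, and edges in the directions $(1,0)$, $(0,1)$, $(1,1)$. A *rule* is a finite simplicial complex $K$ of dimension at most two that contains the edges $\{0,1\},\{1,2\},\{2,0\}$. Its vertices are called *colors*.

The CSP $\phi_n^K$ asks for a coloring of the vertices of $\Delta_n$ with the following properties.

1. The corners $(0,0),(n,0),(n,n)$ have colors $0,1,2$.
2. Every vertex on a side has the color of one end of that side.
3. The set of colors of every small triangle is a face of $K$.

The rule is *valid* if $\phi_n^K$ is unsatisfiable for all $n\ge1$. Sperner's lemma says that the *classical rule*, consisting of the three edges and their vertices, is valid.

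**Proposition 2.1.** For every valid rule $K$, the tree-like resolution complexity of $\phi_n^K$ is $2^{\Theta(n)}$.

This follows easily from [IMOS14]; see Appendix A.

A *proof system* is a polynomial-time test of pairs $(F,\pi)$ such that a 3-CNF $F$ is unsatisfiable exactly when some *refutation* $\pi$ passes the test. The *size* of the refutation is $|F|+|\pi|$. A system *simulates* $P$ if its minimal sizes are polynomially bounded by those of $P$. It is *optimal* if it simulates every system. We write $\phi_n^K$ as a 3-CNF by coding colors in binary and adding a constant number of auxiliary variables for each constraint.

The *reflection formulas* for $P$ say, for each length, that there is no triple $(F,\pi,x)$ of at most that length in which $\pi$ is a $P$-refutation of $F$ and $x$ satisfies $F$. We write EF for extended Frege, and $P^+$ for EF with all substitution instances of these formulas as axioms. PV is Cook's theory of polynomial-time reasoning, which has induction for polynomial-time predicates.

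**Proposition 2.2** ([Coo75], see also [Kra95, Chapter 9]).

1. Let $B,B'$ be polynomial-time predicates and $e$ a polynomial-time function. If PV proves $B(w)\to B'(e(w))$, then the propositional translations of this implication have polynomial-size EF proofs.
2. EF simulates $\mathrm{EF}^+$.

## 3 Reductions to planar problems

Let $M$ be a deterministic Turing machine with one tape, infinite to the right. We assume that it accepts by erasing the tape and halting on the first cell in a special state.

A configuration on $m$ cells is a word of length $m$, with the state attached to the letter under the head. Let $\Sigma$ consist of these letters and a new letter $\mathtt s$. We write $\mathtt f$ for the blank, so the accepting configuration is $\mathtt g\mathtt f^{m-1}$ for a certain letter $\mathtt g$. For $u,v\in\Sigma^m$ we write $u\to v$ in three cases:

- $v=u$;
- $v$ is the configuration that follows $u$;
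- $u=\mathtt s^m$ and $v$ is an initial configuration.

We describe this relation by Wang tiles in the usual way. There are a finite set $Q$, elements $q_L,q_R\in Q$, and a set of *tiles* in $Q\times\Sigma\times\Sigma\times Q$ with the following property. We have $u\to v$ exactly when there are $q_0=q_L,q_1,\dots,q_m=q_R$ such that every $(q_{j-1},u_j,v_j,q_j)$ is a tile. An inner label $q_j$ records which case occurs. In the second case it also records on which side the head is, or the state in which the head crosses this edge. In the third case it records whether the input has ended.

The CSP $\tau_{m,T}$ has a variable for every inner edge of a grid with $m$ columns and $T$ rows. The bottom side is labeled $\mathtt s^m$ and the top side $\mathtt g\mathtt f^{m-1}$. The left edges are labeled $q_L$ and the right edges $q_R$. For each square there is a constraint saying that its left, bottom, top and right labels form a tile.

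**Theorem 3.1.** For every machine $M$ there are a rule $K$ and a constant $C$ with the following properties.

1. If $n\ge CTm^3$, then $\tau_{m,T}$ reduces locally to $\phi_n^K$. Each function and each list of the reduction is computable in time polynomial in $m$ and $\log n$.
2. A polynomial-time algorithm transforms any satisfying assignment of $\phi_n^K$ into an accepting run of $M$, and PV proves this. In particular, $K$ is valid if $M$ accepts no input.

The first part follows from Lemmas 3.4 and 3.5, and the second from Lemmas 3.2 and 3.6.

### 3.1 Automata

We store a row of the grid as an element of a free group. Every operation on it can also be run backwards, and moving a head backwards could create inverse letters. We therefore use no head. Once the tape has been created, all operations preserve the signs of its letters until it is removed.

Put $D=Q\times\Sigma\times Q$ and $A=\Sigma\times D\times\mathbb F_3$. We call the three components of a word over $A$ its *tracks*. Fix $d_0\in D$ and put
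$$s=(\mathtt s,d_0,0),\qquad f=(\mathtt f,d_0,0),\qquad g=(\mathtt g,d_0,0).$$
Let $G$ be the free group on $A$, with identity $1$.

An *automaton* is a finite directed graph with an initial and a final state. Each edge has a label $a/b$, where the *input* $a$ and the *output* $b$ lie in $A\cup\{1\}$. We use the following automata, with disjoint sets of states.

1. **Grow.** The initial state has a loop $s/s$ and an edge $1/s$ to the final state. The final state has a loop $1/1$.
2. **Shrink.** An edge $g/g$ leads from the initial state to a middle state. The middle state has a loop $f/f$ and an edge $f/1$ to the final state. The final state has a loop $1/1$.
3. **Check.** The states are $Q$, with $q_L$ initial and $q_R$ final. Each tile $(p,a,b,q)$ gives an edge from $p$ to $q$ labeled
$$(a,(p,b,q),0)\,/\,(b,(p,a,q),0).$$
4. **Write**, one for every permutation $\eta$ of $D$. There is one state, with a loop for every input $(a,d,e)\in A$. The output is $(a,\eta(d),e)$ if $e=1$, and equals the input otherwise.
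5. **Mix**, one for every choice of initial and final state. The states are $\mathbb F_3$. For every state $i$ and every $(a,d,e)\in A$ there is an edge from $i$ to $i+e$ labeled $(a,d,e)/(a,d,e-i)$.

A walk may traverse an edge $a/b$ backwards, and then it reads $a^{-1}/b^{-1}$. For a state $p$, let $\rho_p\subseteq G\times G$ be the set of input–output pairs of all walks from $p$ to the final state of its automaton. For every edge $a/b$ from $p$ to $q$ we have
$$\rho_p=\{(aw,bw'):(w,w')\in\rho_q\}.\tag{1}$$
Two elements of $G$ are *neighbors* if, in one order or the other, they form a pair in $\rho_p$ for an initial state $p$.

**Lemma 3.1.** Every $\rho_p$ is the graph of a partial injection. This map and its inverse are computable in polynomial time and change the length of a reduced word by at most one. For Check, Write and Mix they preserve the length and the sequence of signs.

*Proof.* For Grow and Shrink the relations are
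$$\{(s^k,s^{k+1})\},\quad \{(s^k,s^k)\},\quad \{(gf^{k+1},gf^k)\},\quad \{(f^{k+1},f^k)\},\quad \{(f^k,f^k)\},$$
where $k$ ranges over $\mathbb Z$.

In the other automata all inputs and outputs belong to $A$. Distinct edges leaving one state have distinct inputs and distinct outputs. The same holds for edges entering one state. For Mix, note that the edge entering $i$ with input $(a,d,e)$ has output $(a,d,2e-i)$.

Hence a walk without backtracking reads two reduced words with the same signs, and it is determined by its first state and either word. Removing backtracking does not change the pair in $G\times G$. ∎

**Lemma 3.2.** From a sequence of neighbors leading from $1$ to $g$, one can compute an accepting run of $M$ in polynomial time.

*Proof.* Take the last element of the form $s^m$, and the first later element of the form $gf^k$, where $m,k\in\mathbb Z$. Neither Grow nor Shrink is used between them. By Lemma 3.1, all words in this part of the sequence have the same signs. The word $gf^k$ starts with a positive letter. So $m\ge1$, all these words are positive, and $k=m-1$.

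Write and Mix do not change the first track. Check reads a positive word along a directed path, so it relates the first tracks by $\to$ in one of the two directions. Cutting out cycles, we get distinct words $u_0=\mathtt s^m,\dots,u_r=\mathtt g\mathtt f^{m-1}$ such that $u_{i-1}\to u_i$ or $u_i\to u_{i-1}$ for each $i$.

Apart from itself, $u_r$ has no successor, and each of $u_1,\dots,u_{r-1}$ has at most one. By induction from the end, $u_{i-1}\to u_i$ for all $i$. Thus $u_1,\dots,u_r$ is an accepting run. ∎

A *step* from $u$ to $v$, where $u,v\in(A\cup\{1\})^m$, is a sequence $p_0,\dots,p_m$ of states of one automaton with $p_0$ initial and $p_m$ final. Position $j$ of the step is *correct* if there is an edge $u_j/v_j$ from $p_{j-1}$ to $p_j$.

**Lemma 3.3.** Every assignment to $\tau_{m,T}$ determines a sequence of $O(Tm^2)$ steps from $(1,\dots,1)$ to $(g,1,\dots,1)$. Their number does not depend on the assignment, and each letter and each state depends on at most seven variables. Each position is either always correct, or correct whenever one fixed constraint is satisfied.

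*Proof.* Define a linear map $E$ on $\mathbb F_3^m$ by $(Ee)_j=\sum_{k<j}e_k$, and let $\mathbf 1$ be the all-ones vector. Start Mix in state $i$, and choose as final the state in which it ends. This step changes the third track from $e$ to $(I-E)e-i\mathbf 1$. So $m$ steps with initial states $i_1,\dots,i_m$ change it to
$$(I-E)^me-\sum_{k=1}^m i_k(I-E)^{m-k}\mathbf 1 .$$
The first nonzero entry of $E^k\mathbf 1$ is in position $k+1$. Hence the vectors $E^k\mathbf 1$, $0\le k<m$, form a basis, and so do the vectors $(I-E)^k\mathbf 1$. Therefore $m$ Mix steps can turn any third track into any other. Gaussian elimination finds them.

This lets us replace the second track by any desired word when the third track is zero. For $j=1,\dots,m$, make the third track the $j$-th unit vector, and apply Write with the permutation that exchanges the old and the new $j$-th entry. At the end make the third track zero again. This takes $O(m^2)$ steps. The Mix states and the third track do not depend on the other two tracks.

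Now start with $m$ Grow steps, which produce $s^m$. Process the rows of the grid from the bottom up. Suppose the current row has squares $(q_{j-1},a_j,b_j,q_j)$ and the first track is $a_1\dots a_m$. Write $(q_{j-1},b_j,q_j)$ in position $j$ of the second track, for all $j$. Then make a Check step with states $q_0,\dots,q_m$ and outputs $(b_j,(q_{j-1},a_j,q_j),0)$. Its position $j$ is correct if the $j$-th square is a tile.

After the last row, reset the second track to $d_0\dots d_0$ and make $m-1$ Shrink steps. All positions outside the Check steps are correct. Each letter and each state depends only on the labels of two vertically adjacent squares. ∎

### 3.2 Sperner's lemma

Let $\Lambda$ be the group with generators $a$ and $\bar a$ for every $a\in A$, a generator $t_p$ for every state $p$, and two more generators $z$ and $h$. We put $\bar 1=1$. The relations are:

- **(R1)** $a\bar b=\bar b a$ for all $a,b\in A$;
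- **(R2)** $t_p\,a\bar b=b\bar a\,t_q$ for every edge $a/b$ from $p$ to $q$;
- **(R3)** $z$ commutes with every $\bar a$, and with $t_q$ for every final state $q$;
- **(R4)** $h$ commutes with $z$, and with $t_p$ for every initial state $p$.

Let
$$\gamma=h\cdot gzg^{-1}\cdot h^{-1}\cdot gz^{-1}g^{-1}.$$
One may think of $wzw^{-1}$ as a mark on the word $w$. A correct step moves the mark by conjugation with an element that commutes with $h$. If the mark can be moved from $1$ to $g$, then $\gamma=1$.

Take the presentation complex of $\Lambda$ and attach one end of a cylinder along $\gamma$. Triangulate the result so that the free end is a cycle on three vertices $0,1,2$, in this order. This is the rule $K$. Its fundamental group is $\Lambda$, and the loop $0120$ is freely homotopic to $\gamma$.

A *diagram* is a rectangle of unit squares whose edges are labeled by words of length at most two in the generators and their inverses. Horizontal edges point right and vertical edges point down. Read counterclockwise from the top left corner, the boundary must spell $\gamma$, with one letter on each of eight edges and empty labels elsewhere. A square with left, bottom, top and right labels $\ell,b,b',r$ is *flat* if $\ell b=b'r$ in $\Lambda$.

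**Lemma 3.4.** Every assignment to $\tau_{m,T}$ determines a diagram with sides $O(Tm^3)$. Its size and boundary do not depend on the assignment, and each label depends on at most fourteen variables. Each square is either always flat, or flat whenever one fixed constraint is satisfied. The function giving any label is computable in time polynomial in $m$ and $\log T$.

*Proof.* We turn each step of Lemma 3.3, from $u$ to $v$, into $2m+1$ rows of width $m$, stacked upwards. The lowest horizontal labels are $u_1,\dots,u_m$.

1. For $j=1,\dots,m$, one row changes the $j$-th horizontal label from $u_j$ to $u_j\bar v_j$. Its vertical labels are $1$ to the left of square $j$ and $\bar v_j^{-1}$ to the right of it.
2. One row changes every $u_j\bar v_j$ to $v_j\bar u_j$. Its vertical labels are $t_{p_0},\dots,t_{p_m}$.
3. For $j=m,\dots,1$, one row changes the $j$-th horizontal label from $v_j\bar u_j$ to $v_j$. Its vertical labels are $1$ to the left of square $j$ and $\bar u_j$ to the right of it.

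The rows of the first and third kind are flat by (R1). By (R2), square $j$ of the middle row is flat if position $j$ is correct.

We obtain a rectangle with $N=O(Tm^3)$ rows. Its bottom labels are empty and its top labels are $g,1,\dots,1$. Its right labels commute with $z$ by (R3). Its left labels, denoted $\ell_1,\dots,\ell_N$ from the bottom up, commute with $h$ by (R4).

Add $N$ columns on the left, numbered from right to left. Carry $\ell_k$ along row $k$ to column $k$, and then down this column. This uses the flat squares
$$(\ell_k,1,1,\ell_k),\qquad(1,\ell_k,1,\ell_k),\qquad(1,\ell_k,\ell_k,1),$$
and the $N$ nested hooks fill the new block. Now all left labels are empty and all bottom labels commute with $h$.

Attach on the right a column whose horizontal labels are $z$, followed by the mirror image of the rectangle. The mirror image inverts the horizontal labels, which preserves flatness. The squares of the new column have the form $(r,z,z,r)$ and are flat.

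Finally, attach below a row whose vertical labels are $h$, followed by the mirror image of everything constructed so far, with the vertical labels inverted. The new row is flat by (R4). The top and bottom sides of the result spell $gzg^{-1}$, and the left and right sides spell $h$. So it is a diagram.

The coordinates of an edge determine its step and position by simple arithmetic, which gives the time bound. ∎

**Lemma 3.5.** There is a constant $C'$ such that a diagram with sides at most $N$ determines a coloring of $\Delta_n$ for every $n\ge C'N$. This coloring satisfies the boundary conditions. For diagrams with a given size and boundary, each color depends on the labels of at most one square. Each small triangle is either always allowed, or allowed whenever one fixed square is flat. These dependencies are computable in time polynomial in $\log n$.

*Proof.* Let $W$ be the set of colors, and regard $K$ as a subset of the standard simplex in $\mathbb R^W$. All fixed maps below are piecewise linear with rational data.

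Fix a loop in $K$ for each generator, and hence for each label. For each of the finitely many quadruples of labels, fix an extension of the four loops to the unit square. Choose it with values in $K$ if the quadruple is flat, and with values in the simplex otherwise.

Scale $\Delta_n$ to side one and stretch the diagram onto a fixed rectangle in its interior. The maps on the squares combine into an $O(N)$-Lipschitz map $\Phi$ on this rectangle. On the boundary of the rectangle it has the form $x\mapsto\gamma(\beta(x))$. Here $\gamma$ is a fixed parametrization of the loop, and $\beta$ is a nondecreasing map of $[0,1]$ onto itself with $O(1)$ linear pieces of slope $O(N)$.

Divide the rest of the triangle into two fixed annuli. On the inner one use the homotopy
$$(x,y)\mapsto\gamma\bigl((1-y)\beta(x)+yx\bigr).$$
On the outer one use a fixed homotopy in $K$ from $\gamma$ to the map that sends the three sides linearly onto the edges $01$, $12$, $20$. The extended map $\Phi$ is still $O(N)$-Lipschitz.

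Color a vertex $v$ by the largest coordinate of $\Phi(v)$, taking the first one in case of a tie. The boundary conditions hold. The chosen coordinate is at least $1/|W|$, so for large $C'$ it is positive on every small triangle containing $v$.

Let $x$ be the center of a small triangle. Its three colors belong to the support of $\Phi(x)$. This support is a face of $K$ if $x$ lies in one of the annuli or in a flat square. ∎

**Lemma 3.6.** From a satisfying assignment of $\phi_n^K$ one can compute in polynomial time a sequence of neighbors leading from $1$ to $g$.

*Proof.* We first turn the coloring into a derivation. Fix a word in the generators for every oriented edge of $K$, with inverse words for opposite orientations. Since $\pi_1(K)=\Lambda$, we can choose them so that the product around every triangle of $K$ is $1$ in $\Lambda$ and the product around $0120$ is $\gamma$. Fix derivations of these finitely many equalities.

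A coloring gives each edge of $\Delta_n$ the word of its pair of colors, or the empty word if the colors are equal. The boundary word freely reduces to the word of $0120$. Contract the boundary across the small triangles one at a time. We get words
$$\gamma=y_0,\ y_1,\ \dots,\ y_r=\text{empty word},\qquad r=O(n^2).$$
Each is obtained from the previous one by inserting or deleting a relator, its inverse, or a cancelling pair.

Next we let the generators act on the disjoint union $\Omega=G\sqcup\bar G$ of two copies of $G$. Words act from right to left.

- The generator $a$ multiplies elements of $G$ by $a$ on the left and fixes $\bar G$. The generator $\bar a$ does the same with the copies exchanged.
- The generator $t_p$ acts as $\sigma\theta_p$. Here $\sigma$ exchanges every $w$ with $\bar w$. The map $\theta_p$ exchanges $w$ with $\overline{w'}$ for all $(w,w')\in\rho_p$ and fixes all other points. It is well defined by Lemma 3.1.
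- The generators $z$ and $h$ act trivially on $\Omega$.

Relation (R1) clearly holds. Equation (1) says that $\theta_p\,a\bar b=a\bar b\,\theta_q$. Since $\sigma a\bar b=b\bar a\sigma$, relation (R2) follows. Note also that every $\bar a$ fixes the point $1\in G$. So does $t_q$ for a final state $q$, because $(1,1)\in\rho_q$.

Apply all suffixes of $y_0,\dots,y_r$ to the point $g$. Let $U\subseteq G$ consist of $1$ and of all $w$ such that $w$ or $\bar w$ is obtained in this way. By Lemma 3.1 we can list $U$ in polynomial time. Let $U_0$ be the component of $1$ in the graph of neighbors on $U$. It suffices to show that $g\in U_0$, since breadth-first search then finds the sequence.

Suppose that $g\notin U_0$. Extend the permutations to $\Omega\times\{1,2,3\}$. The generators $a,\bar a,t_p$ keep the second coordinate. The generator $z$ applies the transposition $(1\,2)$ in the fiber over $1\in G$. The generator $h$ applies $(2\,3)$ in the fibers over $w$ and $\bar w$ for all $w\notin U_0$. They act trivially in all other fibers.

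Relations (R1)–(R3) hold everywhere. So does $hz=zh$, because $1\in U_0$. Consider an occurrence in some $y_i$ of a commutator of $h$ and $t_p$, with $p$ initial. When $y_i$ is applied to the fiber over $g$, this commutator applies $h$ and $h^{-1}$ over two points of $\Omega$ related by $t_p$. The corresponding elements of $G$ belong to $U$, and they are equal or neighbors. Hence both or neither belong to $U_0$, and the two applications cancel.

By induction, all the words $y_i$ act in the same way on the fiber over $g$. But $y_r$ acts trivially, while $\gamma$ acts as the commutator of $(2\,3)$ and $(1\,2)$, which is a 3-cycle. This is a contradiction. ∎

The proofs of Lemmas 3.2 and 3.6 can be carried out in PV. There we define $\rho_p$ by the algorithm of Lemma 3.1, and (1) becomes a case distinction on the first letter of a reduced word. The topology of $K$ enters only through finitely many fixed derivations. All other objects, including $U$ and $U_0$, are lists computed in polynomial time. Every induction runs along such a list and has a polynomial-time hypothesis. This completes the proof of Theorem 3.1.

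### 3.3 Arrows

Every rule also gives a problem on a square with constraints on pairs of adjacent cells. An *arrow* is a multiset of seven colors whose support is a face of $K$. Two arrows are *close* if they differ by replacing at most one element. For the classical rule the arrows form a circle of 21 directions, and close arrows are equal or consecutive.

The CSP $\psi_n^K$ asks for an arrow in each cell $(i,j)$, $0\le i,j\le n$. Cells with a common side must contain close arrows. The bottom row, right column, top row and left column may use only the colors $\{0,1\}$, $\{1,2\}$, $\{2,0\}$ and $\{0\}$, respectively.

**Lemma 3.7.** The CSP $\phi_n^K$ reduces locally to $\psi_{7n}^K$, and $\psi_n^K$ reduces locally to $\phi_{2n}^K$.

*Proof.* Every vertex of $\Delta_{7n}$ is the sum of a unique multiset of seven vertices of $\Delta_n$ lying in one small triangle. Give it the multiset of their colors, or a fixed arrow if this multiset is not an arrow. Adjacent vertices come from a common small triangle and differ in one summand. Put into the cell $(i,j)$ the arrow of the vertex $(i,\min(i,j))$. Adjacent cells then correspond to equal or adjacent vertices.

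For the second reduction, give the vertex $(i,j)$ the first most frequent color of the cell $(\max(i-n,0),\min(j,n))$. This color occurs there at least three times. The vertices of a small triangle correspond to cells of one $2\times2$ block. If the constraints of this block hold, its arrows differ by at most two replacements. So all three colors occur in one arrow and form a face.

Both reductions preserve the boundary conditions. ∎

Through these reductions, the results of the next two sections also apply to the arrows problems.

## 4 Proof size bounds

**Theorem 4.1.** For every proof system $P$ there are a valid rule $K$ and a constant $C$ with the following properties.

1. If a 3-CNF $F$ has a $P$-refutation of size $S$, then $F$ reduces locally to $\phi_n^K$ for every $n\ge CS^C$.
2. The CSPs $\phi_n^K$ have $P^+$-refutations of size polynomial in $n$.

*Proof.* Consider the following machine $M$ with input $(F,\pi,x)$. It first checks the format of the input and checks that $\pi$ is a $P$-refutation of $F$, ignoring the values of the bits of $x$. Then it goes through the clauses. For each clause it visits the cells holding its variables and collects the values of its literals in the finite control. It then makes a *test move*, which changes only the state. This move rejects if all the literals are false, and forgets the collected values otherwise. After the last clause $M$ accepts. Until it rejects, the motion of its head does not depend on the values of the bits of $x$.

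Since $P$ is sound, $M$ accepts no input. So the rule $K$ given by Theorem 3.1 is valid.

Fix $F$ and its refutation $\pi$. For every assignment $x$, consider the *forced run* of $M$, in which every test move forgets the values and continues. Its time and space are polynomial in $S$ and do not depend on $x$. It gives an assignment to $\tau_{m,T}$ with $m,T=S^{O(1)}$.

Each label depends on at most four bits of $x$: one stored in the cell and three stored in the control. Every square is a tile, except possibly the square under the head in a test move. That square is a tile if the tested clause is satisfied. Thus $F$ reduces locally to $\tau_{m,T}$, and the first claim follows from Theorem 3.1.

By the second part of that theorem, PV proves that a satisfying assignment of $\phi_n^K$ yields an accepting run of $M$. By induction along this run, its input $(F,\pi,x)$ violates reflection for $P$. Proposition 2.2 gives a polynomial-size EF derivation, from $\phi_n^K$, of the negation of a substitution instance of a reflection formula. That instance is an axiom of $P^+$. ∎

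The first corollary describes the size of refutations by one planar problem. By Proposition 2.2 it applies to extended Frege.

**Corollary 4.1.** Suppose that $P$ simulates $P^+$. Let $K$ be the rule and $c$ the locality constant from Theorem 4.1. For an unsatisfiable 3-CNF $F$, let $n(F)$ be the least $n$ such that $F$ has a $c$-local reduction to $\phi_n^K$. Then $n(F)+|F|$ and the minimal size of a $P$-refutation of $F$ are polynomially related.

*Proof.* One inequality is the first part of Theorem 4.1. For the other, substitute the reduction into the $P^+$-refutation of $\phi_n^K$. Each clause becomes a consequence of at most $c$ clauses of $F$ and involves a constant number of variables, so it has a derivation of constant size. We get a $P^+$-refutation of $F$ of size polynomial in $n+|F|$. ∎

Call a proof system *closed under local reductions* if a local reduction of $F$ to $\phi$ and a refutation of $\phi$ of size $S$ give a refutation of $F$ of size polynomial in $S+|F|$. The polynomial may depend on the alphabet and the arity of $\phi$.

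**Corollary 4.2.** Let $F_k$ be unsatisfiable 3-CNFs computable in time polynomial in $k$. There is a valid rule $K$ such that every system that is closed under local reductions and needs size $2^{k^{\Omega(1)}}$ for $F_k$ needs size $2^{n^{\Omega(1)}}$ for $\phi_n^K$.

*Proof.* Apply Theorem 4.1 to the truth-table system extended by accepting $1^k$ as a refutation of $F_k$. For some $\delta>0$ and all large $n$, the formula $F_k$ with $k=\lfloor n^\delta\rfloor$ reduces locally to $\phi_n^K$. ∎

**Corollary 4.3.** The following statements are equivalent.

1. For every proof system there is a valid rule $K$ such that $\phi_n^K$ has no polynomial-size refutations in that system.
2. There is no optimal proof system.

*Proof.* For a valid rule $K$, there is a proof system that accepts each $\phi_n^K$ with an empty refutation. An optimal system simulates it. Hence the first statement implies the second.

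Conversely, suppose that a system $P_0$ has polynomial-size refutations for every valid rule. Define a system $P_1$ in which a refutation of $F$ consists of:

- a rule $K$, a number $n$, and a $P_0$-refutation of $\phi_n^K$;
- a $c$-local reduction of $F$ to $\phi_n^K$, given by tables, where $c$ is the absolute locality constant from Theorem 4.1.

Such a refutation can be checked in polynomial time. It shows that $F$ is unsatisfiable, whether or not $K$ is valid. By Theorem 4.1, $P_1$ simulates every proof system. ∎

## 5 Every problem in TFNP reduces to a planar problem

In this section the coloring is given by a circuit, and the triangle may be exponentially large.

**Definition 5.1 (TFNP).** A problem in TFNP is a polynomial-time relation $R$, with a polynomial $p$, such that for every $x$ there is a $y$ of length $p(|x|)$ with $(x,y)\in R$. The task is to find such a $y$. A *reduction* from $R$ to $R'$ consists of two polynomial-time maps. The first sends an input $x$ of $R$ to an input of $R'$. The second turns $x$ and any solution for that input into a solution for $x$.

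**Definition 5.2 ($\mathtt{SPERNER}_K$).** The input is a number $n$ in binary and a circuit that assigns a color to every vertex of $\Delta_n$. The output is a constraint of $\phi_n^K$ that this coloring falsifies.

This problem belongs to TFNP when $K$ is valid. For the classical rule it is PPAD-complete [CD09].

**Theorem 5.1.** For every problem $R$ in TFNP there is a valid rule $K$ such that $R$ reduces to $\mathtt{SPERNER}_K$.

*Proof.* Consider the following machine $M$ with input $x$. After preparing its tape, it performs one round for every $y$ of length $p(|x|)$, in lexicographic order. A round starts in a standard configuration containing only $x$ and $y$. The machine decides whether $(x,y)\in R$, keeps the answer in its control, and erases its work. It then makes a test move, which rejects if the answer is yes and forgets the answer otherwise. After the last round $M$ accepts.

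Since $R$ is total, $M$ accepts no input. So the rule $K$ given by Theorem 3.1 is valid.

Given $x$, consider the forced run in which no test move rejects. By repeating configurations, pad the preparation and all rounds to the same polynomial length. This gives an assignment to $\tau_{m,T}$, where $m$ and $\log T$ are polynomial in $|x|$. Any row can be computed in polynomial time by simulating one round. A constraint can be falsified only in the test move of a round whose $y$ is a solution.

Theorem 3.1 turns this assignment into a coloring of $\Delta_n$, with $n=O(Tm^3)$. Each color is computable from $x$ and the vertex in polynomial time, so we can construct a circuit for the coloring. A falsified constraint of $\phi_n^K$ points to a falsified constraint of $\tau_{m,T}$, and the number of its row determines a solution $y$. ∎

**Corollary 5.1.** TFNP has a complete problem if and only if $\mathtt{SPERNER}_K$ is TFNP-complete for some valid rule $K$.

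## A Proof of Proposition 2.1

We use two facts stated in [IMOS14]. First, the tree-like resolution complexity of a CSP is the minimal size of a decision tree that finds a falsified constraint. Second, for the classical rule this size is $2^{\Omega(n)}$.

In a tree for $\phi_n^K$, delete all branches that give a vertex a color outside $\{0,1,2\}$. What remains is a tree for the classical rule. This proves the lower bound.

For the upper bound, query the boundary of $\Delta_n$ and stop if a boundary condition fails. Otherwise maintain an axis-parallel rectangle with two properties:

- all vertices of $\Delta_n$ on its border have been queried;
- the answers cannot be extended so that all small triangles inside it are allowed.

The square $[0,n]^2$ has these properties because $K$ is valid. Query the two middle lines of the current rectangle. The parts share no unqueried vertex, so one of them has the same properties. When the rectangle is a unit square, we have found a falsified constraint. The number of queries is $O(n+n/2+n/4+\cdots)=O(n)$, so the tree has size $2^{O(n)}$. ∎
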